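# A Dimension Threshold for the ε-Optimal Refinement of Molecules

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distance geometry problems in which the given distances are bounded and have an exact solution of bounded density in $\mathbb R^3$. We ask for the least dimension in which positions that match every distance to within $\varepsilon$ can be computed efficiently. If each of the $m$ atoms is initially located to within a bounded error, the answer is nine, in the following sense. In $\mathbb R^9$ such positions can be computed in time $\exp(\varepsilon^{-O(1)})\,m\log m$. In $\mathbb R^8$ they cannot be computed even in time $\exp((\varepsilon^{-1}\log m)^{O(1)})$, unless 3SAT can be solved in time $2^{O(n^\gamma)}$ for every $\gamma>0$. For molecules in $\mathbb R^d$, $d\ge2$, the threshold is $d^2$. Without initial locations, and for each fixed $\varepsilon$, we obtain solutions in $\mathbb R^{10}$ in randomized quasi-polynomial time and in $\mathbb R^{13}$ in polynomial time.

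## 1 Introduction

Nuclear magnetic resonance experiments supply some of the short distances between the atoms of a molecule, and the distance geometry problem is to recover positions from them; see Crippen and Havel [8]. An instance consists of $m$ atoms, a set $\mathcal S$ of pairs, and distances $\delta_{i,j}$ with rational squares. Following Moré and Wu [18], we call $x_1,\dots,x_m\in\mathbb R^D$ an *$\varepsilon$-optimal solution in $\mathbb R^D$* if

$$\big|\,\|x_i-x_j\|-\delta_{i,j}\big|\le\varepsilon,\qquad (i,j)\in\mathcal S. \tag{1.1}$$

Moré and Wu raised the question of whether the tolerance makes the problem easier. They showed that on the line it does not when $\varepsilon$ is small, and they proposed a continuation heuristic for molecules. Saxe [22] had proved that the exact problem is NP-hard in every fixed dimension, and had also considered approximate solutions on the line; see Kupperschmitt and Liberti [16].

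These results leave out two features of practice. First, a molecule is not an arbitrary graph, because its atoms occupy volume and only nearby pairs are measured. Second, algorithms often let the atoms move in additional dimensions, as in the work of Crippen [7] and of van Schaik, Berendsen, Torda, and van Gunsteren [24]. Our purpose is to determine how many dimensions make (1.1) tractable for molecules.

For bounded distances, semidefinite programming followed by random projection gives $D=O(\varepsilon^{-2}\log m)$; see Linial, London, and Rabinovich [17]. The local dimension reduction of Bartal, Recht, and Schulman [5] and Gottlieb and Krauthgamer [11] removes the dependence on $m$, but the dimension still grows as $\varepsilon\to0$. For general positive semidefinite completion problems of large enough rank, Chawin and Haviv [6] proved that such growth is unavoidable unless P = NP. If all distances are known exactly, one extra dimension removes the spurious minimizers of the squared stress (Yan and Zhao [26]), but this result does not cover sparse data.

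We show that for molecules a dimension independent of both $m$ and $\varepsilon$ suffices. An instance is a *$\kappa$-molecule in $\mathbb R^d$* if all $\delta_{i,j}\le\kappa$ and there are an exact solution $x^*$ in $\mathbb R^d$ and distinct points $p_i\in\mathbb Z^d$ such that

$$\|x_i^*-p_i\|\le\kappa,\qquad 1\le i\le m. \tag{1.2}$$

We call $p$ a *lattice model*. Condition (1.2) bounds the density. For example, if the atoms are more than $\sqrt d$ apart and $\kappa\ge\sqrt d$, then rounding their coordinates gives a lattice model. When a model is part of the input, the task is to refine a low-resolution structure.

Throughout, $d\ge2$ and $\kappa\ge1$ are fixed, constants may depend on them, and $0<\varepsilon\le\frac12$. Running times count arithmetic operations.

**Theorem 1.1** *An $\varepsilon$-optimal solution in $\mathbb R^D$ of a $\kappa$-molecule in $\mathbb R^d$ can be computed*

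*(a) for $D=d^2$, if a lattice model is given, in time $(1/\varepsilon)^{O(\varepsilon^{1-d})}\,m\log m$;*

*(b) for $D=d^2+1$, without a model, with probability at least $2/3$ in time $\exp((\varepsilon^{-1}\log m)^{O(1)})$;*

*(c) for $D=d^2+d+1$, without a model, deterministically in time $\exp(\varepsilon^{-O(1)})\,m^{O(1)}$.*

Our main result is that the dimension $d^2$ cannot be lowered.

**Theorem 1.2** *For each $d\ge2$ there is a $\kappa$ such that the following statements hold for $\kappa$-molecules in $\mathbb R^d$ that are given with a lattice model and have all $\delta_{i,j}\ge1$.*

*(a) If, for some $D<d^2$, an algorithm computes $\varepsilon$-optimal solutions in $\mathbb R^D$ in time $\exp((\varepsilon^{-1}\log m)^{O(1)})$, then for every $\gamma>0$, 3SAT instances of length $n$ can be decided in time $2^{O(n^\gamma)}$. A randomized algorithm gives a randomized conclusion.*

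*(b) If $D<2d$, computing an $\varepsilon$-optimal solution in $\mathbb R^D$ is NP-hard for some constant $\varepsilon>0$.*

*(c) For every fixed $D$, it is NP-hard when $1/\varepsilon$ is allowed to be polynomial in $m$.*

The conclusion of (a) contradicts the exponential time hypothesis. Under that hypothesis, refinement in time $\exp((\varepsilon^{-1}\log m)^{O(1)})$ is therefore possible precisely when $D\ge d^2$. Part (c) shows that the tolerance is essential to Theorem 1.1.

Two cases remain open. Without a model we do not settle $D=d^2$. For $2d\le D<d^2$ our lower bound uses a tolerance that decreases with $m$, so it does not settle the case of constant $\varepsilon$. We also note that our hard molecules have bounded density but some of their atoms may coincide, and that our algorithms are not meant to be practical.

The number $d^2$ arises because $\mathbb R^d$ can be covered by $d$ families of thick tubes. The problem is easy on a tube, and each family needs its own $d$ coordinates. Section 2 turns this observation into an algorithm, and Section 3 removes the need for a model. In fewer than $d^2$ dimensions there is room to blend only $d-1$ configurations at any place. Sections 4 and 5 construct a combinatorial problem for which such blending does not help, and Section 6 converts it into a molecule.

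## 2 Lifted Solutions

We solve the problem on overlapping regions and place the results in orthogonal subspaces with slowly varying weights. Interpolating between two configurations in $\mathbb R^{2d}$ in this way is classical [1], and related constructions appear in [5, 11]. We regard $\mathcal S$ as symmetric.

**Definition 2.1** *A patchwork of order $k$, error $\varepsilon$, and slope $\sigma$ consists of configurations $u^1,\dots,u^k$ in $\mathbb R^d$ and nonnegative unit vectors $\alpha_1,\dots,\alpha_m\in\mathbb R^k$ such that, for $(i,j)\in\mathcal S$,*

$$\|\alpha_i-\alpha_j\|\le\sigma,\qquad\text{and}\qquad \big|\,\|u^l_i-u^l_j\|-\delta_{i,j}\big|\le\varepsilon\quad\text{whenever }\alpha_{i,l}>0.$$

Consider the vector

$$h_{i,j}=\big(\alpha_{i,1}(u^1_i-u^1_j),\dots,\alpha_{i,k}(u^k_i-u^k_j)\big)\in\mathbb R^{kd}. \tag{2.1}$$

Its squared length is a weighted mean of the numbers $\|u^l_i-u^l_j\|^2$, so its length is within $\varepsilon$ of $\delta_{i,j}$. It is therefore enough to find positions with $\|x_i-x_j\|$ close to $\|h_{i,j}\|$.

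We construct patchworks from shifted grids, in the manner of Hochbaum and Maass [12]. A *unit cell* is a set $z+[0,1)^d$ with $z\in\mathbb Z^d$.

**Lemma 2.2** *Suppose we are given points $p_i\in\mathbb R^d$, at most $M$ in each unit cell, with $\|p_i-p_j\|_\infty\le3\kappa$ on $\mathcal S$. Suppose also that each atom has a list of at most $q$ positions, $q\ge2$, and that some choice from the lists is $\varepsilon$-optimal. For $R\ge12\kappa d$, a patchwork of order $d$, error $\varepsilon$, and slope $O(1/R)$, with positions from the lists, can be computed in time $q^{O(MR^{d-1})}m\log m$.*

**Proof.** For $1\le l\le d$, let $W_l$ be the set of points having one of their first $d-1$ coordinates in $R(\mathbb Z+l/d)$. The components of the complement of $W_l$ are tubes. Retain the constraints for which $p_i$ and $p_j$ lie in the same tube, and sort the atoms of each tube by the last coordinate. A retained constraint joins atoms that are $O(MR^{d-1})$ apart in this order. Dynamic programming thus finds, in the stated time, a choice $u^l$ that satisfies all retained constraints to within $\varepsilon$.

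Set $g_{i,l}=\max\{0,\operatorname{dist}(p_i,W_l)-3\kappa\}$. If $g_{i,l}>0$, then all constraints at atom $i$ were retained for $u^l$. Each of the first $d-1$ coordinates of $p_i$ is at distance less than $R/(2d)$ from $R(\mathbb Z+l/d)$ for at most one $l$. Hence $g_{i,l}\ge R/(4d)$ for some $l$. Since $\|g_i-g_j\|=O(1)$ on $\mathcal S$, the vectors $\alpha_i=g_i/\|g_i\|$ have slope $O(1/R)$. ∎

**Proof of Theorem 1.1(a).** Let the list of atom $i$ consist of the points $p_i+w$ with $w\in\frac{\varepsilon}{2d}\mathbb Z^d$ and $\|w\|\le\kappa+1$. Rounding $x^*$ gives an $\varepsilon/2$-optimal choice. Apply Lemma 2.2 with $M=1$ and error $\varepsilon/2$.

Identify $\mathbb R^{d^2}$ with the $d\times d$ matrices, so that the blocks in (2.1) are rows. For a nonnegative unit vector $\alpha$, the matrix

$$Q(\alpha)=\frac{(\alpha+e_1)(\alpha+e_1)^T}{1+e_1^T\alpha}-I$$

is orthogonal, is a Lipschitz function of $\alpha$, and satisfies $Q(\alpha)\alpha=e_1$. Let $U_i$ be the matrix whose $l$-th row is $(u^l_i-p_i)^T$, and define

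$$x_i=e_1p_i^T+Q(\alpha_i)\operatorname{diag}(\alpha_i)\,U_i.$$

Let $(i,j)\in\mathcal S$. Since $\|U_j\|=O(1)$, replacing $\alpha_j$ by $\alpha_i$ changes $x_j$ by $O(1/R)$. Hence

$$x_i-x_j=Q(\alpha_i)\big[\alpha_i(p_i-p_j)^T+\operatorname{diag}(\alpha_i)(U_i-U_j)\big]+O(1/R)=Q(\alpha_i)\,h_{i,j}+O(1/R).$$

The result follows by taking $R$ to be a large multiple of $1/\varepsilon$. ∎

The same argument, and those of the next section, apply when each $\delta_{i,j}$ is replaced by an interval in $[0,\kappa]$ that contains $\|x_i^*-x_j^*\|$. The computed distances are then within $\varepsilon$ of the intervals.

## 3 Corrugations

Without a model the configurations $u^l$ may be far from one another, and a small change of weights can then produce a large displacement. We avoid this difficulty by wrinkling all coordinates into a bounded set. The method is the corrugation of Nash [19] and Kuiper [15], and it costs one dimension.

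**Theorem 3.1** *Fix $k$, let $n=kd$, and assume that all $\delta_{i,j}\le\kappa$. There is a constant $c>0$ such that a patchwork of order $k$, error $\varepsilon/2$, and slope $c\,\varepsilon^{n+2}$ yields, by an explicit formula, an $\varepsilon$-optimal solution in $\mathbb R^{n+1}$.*

**Proof.** Let $\beta$ be the first positive zero of the Bessel function $J_0$, and let $e_0,\dots,e_n$ be the standard basis. For $1\le l\le n$ the curve

$$\gamma_l(t)=\int_0^t\big(\cos(\beta\sin s)\,e_l+\sin(\beta\sin s)\,e_0\big)\,ds$$

is periodic, and hence bounded. Let $0<\eta<1$ and $\lambda_l=\eta^{n+1-l}$. For $a\in[0,1]^n$ and $t\in\mathbb R^n$, let $G_l$ be the plane rotation from $e_l$ toward $e_0$ through the angle $\min\{a_l/\eta,1\}\,\beta\sin(\lambda_lt_l)$. Set $b_l=\max\{a_l-\eta,0\}$ and

$$\Psi(a,t)=\sum_{l=1}^n\frac{b_l}{\lambda_l}\,G_1\cdots G_{l-1}\,\gamma_l(\lambda_lt_l).$$

If $a_l=0$, then $\Psi$ does not depend on $t_l$. Also, $\Psi$ is $O(\eta^{-n-1})$-Lipschitz in $a$, uniformly in $t$.

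Let $G=G_1\cdots G_n$. The derivative of the $l$-th term with respect to $t_l$ is $b_lG_1\cdots G_le_l=b_lGe_l$. Earlier terms do not depend on $t_l$, and a later term $l'$ contributes $O(\lambda_l/\lambda_{l'})=O(\eta)$. Thus $\partial_t\Psi=G\operatorname{diag}(a)+O(\eta)$. Since $G$ is $O(\eta)$-Lipschitz in $t$,

$$\|\Psi(a,t+v)-\Psi(a,t)\|=\|\operatorname{diag}(a)v\|+O(\eta)\qquad\text{if }\|v\|=O(1). \tag{3.1}$$

Now let $t^i=(u^1_i,\dots,u^k_i)$, let $a^i$ repeat each entry of $\alpha_i$ exactly $d$ times, and put $x_i=\Psi(a^i,t^i)$. If the slope is at most $\eta^{n+2}$, then $x_j=\Psi(a^i,t^j)+O(\eta)$ for $(i,j)\in\mathcal S$. The coordinates of $t^j-t^i$ at which $a^i$ vanishes have no effect, and the others are $O(1)$. Hence (3.1) gives $\|x_i-x_j\|=\|h_{i,j}\|+O(\eta)$. Take $\eta$ to be a small multiple of $\varepsilon$, and evaluate $\Psi$ to accuracy $\eta$. ∎

It remains to find patchworks from the graph alone. We may assume that the graph is connected. Let $\operatorname{dist}$ now count edges, and let $B(i,r)$ be a ball in this metric. The existence of a lattice model implies that

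$$|B(i,r)|=O(r^d),\qquad r\ge1. \tag{3.2}$$

The next lemma provides a substitute for the model. It is a version of the bandwidth argument of Feige [10] and Vempala [25], with the random coordinates of Rao [21].

**Lemma 3.2** *If (3.2) holds, a randomized polynomial-time algorithm finds, with probability at least $2/3$, points $p_i\in\mathbb R^d$ with $\|p_i-p_j\|_\infty\le1$ on $\mathcal S$ and with $O(\log^{3d+2}m)$ points in each unit cell.*

**Proof.** We use the following result of Bartal [4]. For any $m$-point metric and $s>0$, one can sample in polynomial time a partition into parts of diameter at most $s$, such that each ball of radius $cs/\log m$ lies in one part with probability at least $1/2$. Here $c>0$ is a small absolute constant.

Sample $O(\log m)$ partitions at each scale $s=\frac12,1,2,4,\dots$ up to $m$. For a part $A$ at scale $s$, let $\tau_A(i)$ be the minimum of $s$ and the distance from $i$ to the complement of $A$. With probability at least $9/10$, each atom $i$ has at each scale a part with $\tau_A(i)\ge cs/\log m$. Fix such partitions. Let $Z=O(\log^2m)$ be twice their number, and set

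$$p_i=\frac1Z\sum_A\tau_A(i)\,\xi_A,$$

where the $\xi_A$ are independent and uniform in $[0,1]^d$. Each $\tau_A$ is 1-Lipschitz and vanishes outside $A$, so the bound on $\mathcal S$ holds.

Let $n=\lceil\log_2m\rceil+4$. For distinct atoms $i_1,\dots,i_n$, let $r_l$ be the distance from $i_l$ to its predecessors. At a scale with $r_l/2\le s<r_l$ there is a part $A$ that contains no predecessor and has $\tau_A(i_l)\ge cr_l/(2\log m)$. Conditioned on all random vectors except $\xi_A$, the point $p_{i_l}$ falls in the cell of $p_{i_1}$ with probability $O((\log^3m/r_l)^d)$.

By (3.2), the sum of $r_l^{-d}$ over all choices of $i_l$ is $O(n\log m)$. The expected number of ordered $n$-tuples in a common cell is thus at most $mM_0^{n-1}$, for some $M_0=O(\log^{3d+2}m)$ with $M_0\ge n$. A cell with $3M_0$ points contains at least $(2M_0)^n\ge16\,mM_0^n$ such tuples. Markov's inequality completes the proof. ∎

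**Proof of Theorem 1.1(b).** The outcome of Lemma 3.2 can be checked, so we may repeat it to reduce the probability of failure. After a translation, $\|x_i^*\|\le\kappa m$ for all $i$. Lists of $(m/\varepsilon)^{O(1)}$ grid points therefore contain an $\varepsilon/2$-optimal choice. Apply Lemma 2.2 with $R$ a large multiple of $\varepsilon^{-d^2-2}$, and then Theorem 3.1 with $k=d$. ∎

With one more family we can use regions of bounded size. The following is an algorithmic form of an argument of Papasoglu [20].

**Lemma 3.3** *Let $H$ be a graph with $|B(i,r)|\le Ar^d$ for all $i$ and $r\ge1$. Its vertices can be divided in polynomial time into $d+1$ classes, so that every connected component of a class has diameter $O(A)$ in $H$.*

**Proof.** Choose $r_0=O(A)$ with $\binom{r_0}{d+1}>Ar_0^d$, and let $X_0$ be the vertex set. Given $X_l$, we maintain a set $Y\subset X_l$ such that the components of $X_l\setminus Y$ have diameter at most $2r_0$ in $H$. Initially $Y=X_l$.

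Suppose that, for some $i$ and $1\le r\le r_0$, the points of $X_l$ at distance exactly $r$ from $i$ are fewer than the points of $Y\cap B(i,r-1)$. Add the former to $Y$ and delete the latter. Each new component lies in $B(i,r-1)$ or in an old component, and $|Y|$ decreases. When no such step is possible, set $X_{l+1}=Y$. Then

$$|X_l\cap B(i,r)|\ge\sum_{s=0}^{r-1}|X_{l+1}\cap B(i,s)|,\qquad r\le r_0.$$

If $i\in X_{d+1}$, induction gives $|X_{d+1-l}\cap B(i,r)|\ge\binom rl$, which is impossible for $l=d+1$ and $r=r_0$. Thus $X_{d+1}$ is empty, and the sets $X_l\setminus X_{l+1}$, $0\le l\le d$, are the desired classes. ∎

**Proof of Theorem 1.1(c).** Let $R$ be an integer, and let $H$ join atoms that are at most $2R+1$ edges apart. Lemma 3.3 applies with $A=O(R^d)$ and gives classes $C_l$. The atoms within $R$ edges of $C_l$ induce a subgraph of the original graph. Each component of this subgraph lies within $R$ edges of a single $H$-component of $C_l$, and so has $R^{O(1)}$ atoms.

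Exhaustive search on a grid gives an $\varepsilon/2$-optimal solution of each component. Let $u^l$ consist of these solutions, with the remaining atoms at the origin. Normalizing the weights $\max\{0,R-\operatorname{dist}(i,C_l)\}$ gives a patchwork of order $d+1$ and slope $O(1/R)$. Theorem 3.1 applies with $R=\varepsilon^{-O(1)}$. ∎

## 4 Signed Solutions

We now turn to lower bounds. A *labeling problem* consists of a directed multigraph without loops, a finite nonempty set $\Sigma_a$ of labels for each node $a$, and a map $\pi_e:\Sigma_a\to\Sigma_{a'}$ for each arc $e$ from $a$ to $a'$. A *solution* is a choice of labels with $\pi_e(s_a)=s_{a'}$ on all arcs. The problem has *width* $B$ if the labels are bit strings, and the sets $\Sigma_a$ and maps $\pi_e$ are given by Boolean circuits of size at most $B$.

A *signed solution* assigns to each node a real function $\mu_a$ on $\Sigma_a$ with sum one, such that on every arc $\mu_{a'}$ is the image of $\mu_a$:

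$$\mu_{a'}(s')=\sum_{s:\ \pi_e(s)=s'}\mu_a(s). \tag{4.1}$$

It is *$L$-sparse* if each $\mu_a$ has at most $L$ nonzero values. Sparse solutions of such systems were studied by Arora, Babai, Stern, and Sweedyk [2]. We must exclude them for $L$ much larger than the number of nodes.

We start from the PCP theorem [3]. It gives a constant $\rho>0$ and a polynomial-time reduction from 3SAT to *gap formulas*. These are 3CNF formulas that are either satisfiable or such that every assignment violates at least a fraction $\rho$ of the clauses.

**Theorem 4.1** *There is an absolute constant $c$ with the following property. For each fixed integer $r\ge2$, a gap formula with $N$ clauses, $N$ large, can be converted in polynomial time into a labeling problem of width $N^{c/r}$. If the formula is satisfiable, the problem has a solution. Otherwise it has no $L$-sparse signed solution, where $L=2^{\lceil\log_2N\rceil^2}$.*

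The difficulty is cancellation in (4.1). We control it with the expansion property of multiplicity codes, which is due to Kalev and Ta-Shma [13]. We include a short proof of the form we need, using a peeling argument like the one for the joints problem [14].

**Lemma 4.2** *Let $q>\Delta$ be prime, and let $\mathcal G$ be a set of at most $L$ tuples, all of the same length, of polynomials over $\mathbb F_q$ of degree at most $\Delta$. Assume that $2^k>L(k\Delta+1)$. Say that $g\in\mathcal G$ is isolated at $t$ if no other member has the same derivatives of orders $0,\dots,k-1$ at $t$. Then there are at least $(q-1-2k\Delta)|\mathcal G|$ pairs $(g,t)$ with $t\in\mathbb F_q\setminus\{0\}$ and $g$ isolated at $t$.*

**Proof.** Replace a tuple $(g_i)$ by $\sum_i\tau^ig_i$, where $\tau$ is an indeterminate. We may thus assume that the members are single polynomials over the field $\mathbb F_q(\tau)$. We claim that every nonempty $\mathcal G'\subset\mathcal G$ has a member that is isolated within $\mathcal G'$ at all but $k\Delta$ points.

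Consider multilinear polynomials $P(Y_0,\dots,Y_{k-1})$, and write $P[g]=P(g,g',\dots,g^{(k-1)})$. The condition that $P[g]=0$ for all $g\in\mathcal G'$ imposes at most $L(k\Delta+1)$ linear equations on $2^k$ coefficients, so it has a nonzero solution. Choose one whose last variable $Y_l$ has the least possible index, and write $P=AY_l+A_0$. By minimality, $A[g]\ne0$ for some $g\in\mathcal G'$. The polynomial $A[g]$ has at most $k\Delta$ roots.

Let $t$ be any other point, and suppose that another member $\tilde g\in\mathcal G'$ has the same derivatives of order less than $k$ at $t$. Since $q>\Delta$, the difference $\tilde g-g$ vanishes at $t$ to some order $\nu\ge k$, and for $i<k$ its $i$-th derivative vanishes to order exactly $\nu-i$. In the identity

$$0=A[\tilde g]\,(\tilde g-g)^{(l)}+(A[\tilde g]-A[g])\,g^{(l)}+(A_0[\tilde g]-A_0[g]),$$

the first term has order exactly $\nu-l$ and the other two have larger order. This contradiction proves the claim.

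Removing members one at a time, we find that the $(q-1)|\mathcal G|$ pairs $(g,t)$ give at least $(q-1-k\Delta)|\mathcal G|$ distinct vectors $(t,g(t),\dots,g^{(k-1)}(t))$. The number of vectors that occur only once is at least twice the number of distinct vectors minus the number of pairs. This is the stated bound. ∎

**Proof of Theorem 4.1.** Let $q$ be a prime between $N$ and $2N$, and set

$$h=\lceil N^{1/r}\rceil,\qquad\Delta=rh,\qquad\lambda=\log_2L,\qquad k=2\lambda,\qquad J=k\lambda^2.$$

Assign to each clause $C$ its own point $u_C\in\{0,\dots,h-1\}^r\subset\mathbb F_q^r$, and encode assignments to the variables of $C$ by the field elements $0,\dots,7$. Multi-indices $\alpha$ have $r$ entries and satisfy $|\alpha|\le J$. There are three kinds of nodes.

- For $w\in\mathbb F_q^r$, a label of node $w$ is a family $z=(z_\alpha)$ of field elements.
- For each $w$ and each variable $x$, a label of node $(w,x)$ is such a family together with a truth value.
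- For each clause $C$ and $v\in\mathbb F_q^r$, a label of node $(C,v)$ is a family $g=(g_\alpha)$ of univariate polynomials of degree at most $\Delta$. We require that $g_0(0)$ encode an assignment satisfying $C$, and that

$$g_\alpha'=\sum_{i=1}^rv_i\,g_{\alpha+e_i},\qquad|\alpha|<J. \tag{4.2}$$

An arc from $(w,x)$ to $w$ forgets the truth value. For each $t\ne0$ and each variable $x$ of $C$, an arc from $(C,v)$ to $(u_C+tv,x)$ sends $g$ to $g(t)$ together with the value of $x$ encoded in $g_0(0)$.

There are $N^{O(r)}$ nodes and arcs. For large $N$, a label has at most $(J+1)^r(\Delta+1)\lceil\log_2q\rceil\le N^{2/r}$ bits. The circuits have size polynomial in this number, which gives the bound on the width.

Suppose that the formula is satisfiable. Interpolate the codes of a satisfying assignment at the points $u_C$ by a polynomial $f$ of total degree at most $\Delta$. Then $z_\alpha=\partial^\alpha f(w)$ and $g_\alpha(t)=\partial^\alpha f(u_C+tv)$, together with the truth values, form a solution.

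Now suppose that the formula is unsatisfiable and that $\mu$ is an $L$-sparse signed solution. For $s\le J$, let $\mu^s$ be its image under the deletion of all entries with $|\alpha|>s$. Let $P_s$ be the average size of the support of $\mu^s_w$, and let $U_s$ be the average size of the support of $\mu^s_{C,v}$. If $(C,v,t)$ is chosen uniformly with $t\neq0$, then $w=u_C+tv$ is uniform and independent of $(C,t)$. We prove two inequalities.

Fix $w$ and $t\ne0$. For each clause $C$, let $v=(w-u_C)/t$, and let $\nu_C$ be the image of $\mu^s_{C,v}$ under $g\mapsto(g(t),g_0(0))$. If $z$ is in the support of $\mu^s_w$, then the support of every $\nu_C$ contains a pair with first entry $z$. If it contains only one such pair, then for each variable $x$ of $C$ this pair encodes the unique truth value at which $\mu^s_{w,x}(z,\cdot)$ is nonzero. The clauses with only one pair are therefore satisfied by a common assignment. Hence at least $\rho N$ clauses have two or more pairs. Summing over $z$ and averaging, we obtain

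$$U_s\ge(1+\rho)P_s. \tag{4.3}$$

Next let $s+k\le J$, and fix $(C,v,t)$. By (4.2), the derivatives $g_\alpha^{(i)}(t)$ with $|\alpha|\le s$ and $i<k$ are determined by the values $g_\alpha(t)$ with $|\alpha|\le s+k$. Thus the image of $\mu^s_{C,v}$ under the map that takes these derivatives is also an image of $\mu^{s+k}_w$. Each member of the support of $\mu^s_{C,v}$ that is isolated at $t$ contributes its own nonzero value to this image. Lemma 4.2 applies for large $N$ and gives

$$P_{s+k}\ge\Big(1-\frac{2k\Delta}{q-1}\Big)U_s. \tag{4.4}$$

For large $N$, inequalities (4.3) and (4.4) imply that $P_{s+k}\ge(1+\rho/2)P_s$. Since $P_0\ge1$, we conclude that $P_J\ge(1+\rho/2)^{\lambda^2}>L$. This contradicts sparsity. ∎

## 5 Products

We next take $k$ copies of a labeling problem, one in each coordinate direction. We show that a labeling of the product that blends at most $k$ labels locally yields a sparse signed solution.

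Let $e$ be an arc at node $a$, and let $s\in\Sigma_a$. If $a$ is the head of $e$, set $s|_e=s$ and $[a:e]=1$. If $a$ is the tail, set $s|_e=\pi_e(s)$ and $[a:e]=-1$.

A *site* is a $k$-tuple $\mathbf a=(a_1,\dots,a_k)$ of nodes. Two sites are *adjacent* if they differ in one coordinate, along an arc. A *cube* is a $k$-tuple $Q=(e_1,\dots,e_k)$ of arcs, and its *corners* are the $2^k$ sites for which each $a_l$ is an end of $e_l$.

A *$k$-fold labeling* assigns labels $s_l(\mathbf a)\in\Sigma_{a_l}$, $1\le l\le k$, to every site. The *view* of a corner $\mathbf a$ in the cube $Q$ is $(s_1(\mathbf a)|_{e_1},\dots,s_k(\mathbf a)|_{e_k})$. The labeling is *thin* if the corners of each cube have at most $k$ distinct views. In particular, a thin 1-fold labeling is a solution.

The following result is an analogue of the cup-length bound of Schwarz [23]. The proof needs only Stokes' theorem.

**Theorem 5.1** *If a labeling problem with $n$ nodes has a thin $k$-fold labeling, then it has a $kn^{k-1}$-sparse signed solution.*

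**Proof.** Let $\Sigma'_a$ be the set of labels that the thin labeling uses at node $a$, in any coordinate. Then $1\le|\Sigma_a'|\le kn^{k-1}$. Suppose that no signed solution is supported on these sets. The defining linear system is then inconsistent, so there are real functions $z_e$ and numbers $c_a$ such that

$$\sum_{e\ni a}[a:e]\,z_e(s|_e)=c_a\quad(s\in\Sigma'_a),\qquad\sum_ac_a=1. \tag{5.1}$$

Let $s$ be any $k$-fold labeling with labels in the sets $\Sigma'_a$. Identify each cube with $[0,1]^k$, with tails at 0 and heads at 1. Let $Z_{Q,l}$ be the multilinear function on $Q$ with value $z_{e_l}(s_l(\mathbf a)|_{e_l})$ at the corner $\mathbf a$, and define

$$I(s)=\sum_Q\int_QdZ_{Q,1}\wedge\dots\wedge dZ_{Q,k}.$$

We claim that $I(s)$ does not depend on $s$. It suffices to compare labelings $s$ and $\tilde s$ that differ only in the component $s_i$. With $W_Q=Z_{Q,i}-\tilde Z_{Q,i}$, Stokes' theorem gives

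$$I(s)-I(\tilde s)=\pm\sum_Q\int_{\partial Q}W_Q\bigwedge_{l\ne i}dZ_{Q,l}.$$

Group the terms by facets. A facet is specified by a position $j$, a node $a$ in this position, and arcs in the other positions. It belongs to one cube for each arc $e_j$ at $a$, with orientation $(-1)^{j-1}[a:e_j]$. On the facet, the functions $Z_{Q,l}$ with $l\ne j$ do not depend on $e_j$, while (5.1) shows that

$$\sum_{e_j\ni a}[a:e_j]\,Z_{Q,j}=c_a.$$

The same statements hold for $\tilde Z$. If $j=i$, the signed sum of the $W_Q$ vanishes on the facet. If $j\ne i$, the signed sum of the $dZ_{Q,j}$ vanishes there. In both cases the facet contributes zero, and the claim follows.

Choose one label $s^0_a\in\Sigma'_a$ for each node, and let $s_l(\mathbf a)=s^0_{a_l}$. Then $Z_{Q,l}$ depends only on the $l$-th coordinate, so the sum factors:

$$I(s)=\Big(\sum_e\sum_{a\in e}[a:e]\,z_e(s^0_a|_e)\Big)^k=\Big(\sum_ac_a\Big)^k=1.$$

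For the thin labeling, the map $(Z_{Q,1},\dots,Z_{Q,k})$ takes values in the convex hull of at most $k$ points of $\mathbb R^k$. Its Jacobian vanishes, so $I=0$. This is a contradiction. ∎

The product has dimension $k$, and we now show that it fits into $k+1$ dimensions with bounded density.

**Lemma 5.2** *Fix $k$. A labeling problem of width $B$ can be converted in polynomial time into one of width $O(B)$, with at most four arcs at each node, whose solutions and $L$-sparse signed solutions correspond to those of the original. We can also compute a map $\psi$ from the new sites to $\mathbb Z^{k+1}$ that sends at most $2^k$ sites to any point and satisfies $\|\psi(\mathbf a)-\psi(\mathbf a')\|_\infty\le1$ for adjacent sites.*

**Proof.** Number the nodes $0,\dots,h-1$ and the arcs $1,\dots,E$, and set $T=h^k$. Replace node $a$ by a horizontal path of identity arcs through the points $(x,a)$ of the plane, $x=0,\dots,ET$. Replace the $e$-th arc, from $a$ to $a'$, by a straight path of $T$ equal steps from $((e-1)T,a)$ to $(eT,a')$. The first step carries $\pi_e$ and the others carry the identity. The assertions about degrees and solutions are immediate.

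If node $a_l$ is drawn at $(x_l,y_l)$, set

$$\psi(\mathbf a)=\Big(x_1,\dots,x_k,\ \Big\lfloor\sum_{l=1}^kh^{l-1}y_l\Big\rfloor\Big).$$

Along an arc, $y$ changes by at most $h/T$, which gives the bound for adjacent sites.

Suppose that we know $\psi(\mathbf a)$ and the set of indices $l$ for which $a_l$ is interior to a slanted path. These nodes are determined, because there is at most one such node for each $x$. The other $y_l$ are integers in $[0,h-1]$, and they are recovered as base $h$ digits from the last coordinate of $\psi$. Hence at most $2^k$ sites have the same image. ∎

## 6 Hard Molecules

We pass from labelings to distances through an intermediate problem. A *vector system* has unit vectors as unknowns and equations of the form

$$\|\pm y_1\pm\dots\pm y_n\|=b,\qquad2\le n\le8,\quad b\in\{0,\sqrt2,2\}, \tag{6.1}$$

with specified signs. An *$\eta$-solution* satisfies each equation to within $\eta$. The system has *load* $K$ if each equation is given a location in $\mathbb Z^d$, with at most $K$ equations at any location, and equations that share an unknown have locations within distance 2 in the maximum norm.

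**Lemma 6.1** *For each $d\ge2$ there is a $\kappa$ such that a vector system of load $K$ can be converted, in time polynomial in its size and $K$, into an instance with $1\le\delta_{i,j}\le\kappa$ and distinct points $p_i\in\mathbb Z^d$, with the following properties. If the system has an exact solution in $\mathbb R^d$, then the instance is a $\kappa$-molecule with lattice model $p$. If the instance has an $\varepsilon$-optimal solution in $\mathbb R^D$, then the system has an $O(K^2\varepsilon^{1/4})$-solution in $\mathbb R^D$.*

**Proof.** We first spread out the equations. Let $P=5^dK$. Give each equation a color $c\in\{0,\dots,P-1\}$ that records its location modulo 5 and its rank among the equations at that location. Move an equation with location $v$ and color $c$ to $Pv+(c,\dots,c)$. List the occurrences of each unknown, and join consecutive occurrences by a shortest lattice path that corrects one coordinate after another. Each unknown has $O(K)$ paths, each of length $O(K)$.

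Let $z$ be a point on a path. Since $d\ge2$, some coordinate of $z$ agrees with that of an end of the path, and so is congruent modulo $P$ to the color of that end. Moreover, $\lfloor z/P\rfloor$ is within distance 2 of the original locations of both ends, and the equations in that range have distinct colors. Each equation is an end of at most 16 paths. Hence at most $16d$ paths pass through $z$.

A *rod* consists of three atoms $a^-,a,a^+$, with distance 1 from the center $a$ to each end and distance 2 between the ends. To *tie* two rods is to prescribe the distance $\ell$ between each of the three pairs of corresponding atoms. Here $\ell\ge4$ is an integer constant to be chosen. Create a rod for every point of every path, and tie consecutive rods.

For an equation (6.1), create atoms $c_0,\dots,c_n$. For its $i$-th term, create a rod with center $c_{i-1}$ that has $c_i$ as its positive or negative end, according to the sign of the term. Connect this rod to the terminal rod of each path that ends at this occurrence, by tying both to a new intermediate rod. Finally, prescribe the distance $b$ between $c_0$ and $c_n$, or identify these atoms if $b=0$.

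Suppose that the system has an exact solution in $\mathbb R^d$. Give each rod the direction of its unknown. Place the center of a path rod at $\ell z$, where $z$ is its lattice point, and do the same with the atom $c_0$ of an equation. Since $\|c_{i-1}-c_0\|\le2\ell$ and $d\ge2$, the center of an intermediate rod can be placed at distance $\ell$ from both $c_0$ and $c_{i-1}$. All distances are then exact.

The number of atoms that belong to a lattice point $z$ is bounded independently of $\ell$, and they lie within $\ell+8$ of $\ell z$. For a large constant $\ell$ we can assign them distinct points of $\ell z+\{0,\dots,\ell-1\}^d$. This defines $p$ and $\kappa$.

Conversely, consider an $\varepsilon$-optimal solution, and identify atoms with their positions. For a rod, let $\bar a=(a^++a^-)/2$ and $y=(a^+-a^-)/2$. Then $\|y\|=1+O(\varepsilon)$, and

$$4\|\bar a-a\|^2=2\|a^+-a\|^2+2\|a^--a\|^2-\|a^+-a^-\|^2=O(\varepsilon).$$

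Suppose that this rod is tied to a rod $v^-,v,v^+$ with direction $y'$. Then $\|\bar v-\bar a\|=\ell+O(\sqrt\varepsilon)$, while

$$\|\bar v-\bar a\|^2+\|y'-y\|^2=\tfrac12\big(\|v^+-a^+\|^2+\|v^--a^-\|^2\big)=\ell^2+O(\varepsilon).$$

Thus $\|y'-y\|=O(\varepsilon^{1/4})$, and the directions of all rods of an unknown agree to within $O(K^2\varepsilon^{1/4})$. Assign to the unknown one of these directions, normalized. The signed sum in (6.1) then equals $c_n-c_0+O(K^2\varepsilon^{1/4})$, as required. ∎

We next design a vector system in which each blended assignment uses $d$ dimensions. Fix $k\ge1$. Let $F$ be a formula whose clauses each involve at most three distinct bits, and let bits take the values $\pm1$. A *pattern* $\omega$ is an assignment to a set of bits, and $\chi_T(\omega)$ is the product of its values on a subset $T$.

The system $V(F)$ has an unknown $y_{T,l}$ for each set $T$ of at most $2k+2$ bits and each $1\le l\le d$. Its equations are

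$$\|y_{T,l}+y_{U,l'}\|=\sqrt2,\qquad l\ne l', \tag{6.2}$$

$$\|y_{T,l}+y_{T',l}+y_{U,l'}-y_{U',l'}\|=2,\qquad l\ne l',\quad T\triangle T'=U\triangle U', \tag{6.3}$$

and, for each clause with set of bits $J$ and falsifying pattern $\omega$,

$$\Big\|\sum_{T\subset J}\chi_T(\omega)\,y_{T,1}\Big\|=0. \tag{6.4}$$

If $\xi$ satisfies $F$, then $y_{T,l}=\chi_T(\xi)\,e_l$ is an exact solution in $\mathbb R^d$.

Given any values of the unknowns, and a pattern $\omega$ on a set $J$ of at most $2k+2$ bits, define

$$Y_{\omega,l}=2^{-|J|}\sum_{T\subset J}\chi_T(\omega)\,y_{T,l},\qquad w(\omega)=\langle Y_{\omega,1},y_{\emptyset,1}\rangle.$$

We call $w(\omega)$ the *weight* of $\omega$. The empty pattern has weight one. Both $Y$ and $w$ are additive when a pattern is split into its two extensions to a further bit. Set $\theta=2^{-k-1}/(k+3)$. The next lemma is a stable Boolean relative of the flat extension theorem for moment matrices [9].

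**Lemma 6.2** *Let $D<d(k+1)$, and consider an $\eta$-solution of $V(F)$ in $\mathbb R^D$, where $\eta$ is sufficiently small in terms of $d$ and $k$.*

*(a) There do not exist $k+1$ pairwise contradictory patterns that involve at most $k$ bits in all and each have weight at least $\theta$.*

*(b) The formula $F$ has a satisfying assignment whose restrictions to at most $k+3$ bits all have weight at least $2^{-k}$.*

**Proof.** Let $M_T=\langle y_{T,1},y_{\emptyset,1}\rangle$, and let $J$ be a set of at most $2k+2$ bits. By (6.2), unknowns with different second indices have inner product $O(\eta)$. Squaring (6.3) then gives $\langle y_{T,l},y_{T',l}\rangle=\langle y_{U,l'},y_{U',l'}\rangle+O(\eta)$. Applying this relation once or twice, we obtain

$$\langle y_{T,l},y_{T',l}\rangle=M_{T\triangle T'}+O(\eta),\qquad T,T'\subset J.$$

For patterns $\omega,\omega'$ on $J$, the orthogonality of the characters $\chi_T$ now yields

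$$\langle Y_{\omega,l},Y_{\omega',l'}\rangle=\begin{cases}w(\omega)+O(\eta)&\text{if }(\omega,l)=(\omega',l'),\\ O(\eta)&\text{otherwise.}\end{cases} \tag{6.5}$$

In particular, all weights are at least $-O(\eta)$. By additivity, (6.5) also holds for a family of pairwise contradictory patterns on subsets of $J$. A family as in (a) would thus give $d(k+1)$ vectors in $\mathbb R^D$ with a strictly diagonally dominant Gram matrix. This is impossible.

To prove (b), start with the empty pattern $\omega$. As long as there is a new bit for which both extensions of $\omega$ have weight at least $\theta$, replace $\omega$ by the heavier extension. After $k$ steps, the discarded patterns and the current one would violate (a). The process therefore stops at a pattern $\omega$ on at most $k-1$ bits, with $w(\omega)\ge2^{1-k}$.

Extend $\omega$ to an assignment $\xi$ by choosing each remaining bit so that the opposite extension of $\omega$ has weight less than $\theta$. If $|J|\le k+3$, then $J$ and the bits of $\omega$ number at most $2k+2$. A union bound over the patterns on these bits gives

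$$w(\xi|_J)\ge2^{1-k}-(k+3)\theta-O(\eta)\ge2^{-k}.$$

By (6.4), the falsifying pattern of a clause has weight $O(\eta)$. Hence $\xi$ satisfies $F$. ∎

We now attach one such system to every site of the product.

**Theorem 6.3** *Let $1\le k\le d-1$ and $D<d(k+1)$. Given a labeling problem of width $B\ge2$ in the form produced by Lemma 5.2, we can construct in polynomial time an instance, points $p_i$, and a tolerance $\varepsilon\ge B^{-O(1)}$, where the constant depends only on $d$, with the following properties. If the labeling problem has a solution, then the instance is a $\kappa$-molecule with lattice model $p$. If the instance has an $\varepsilon$-optimal solution in $\mathbb R^D$, then the labeling problem has a thin $k$-fold labeling.*

**Proof.** Introduce a block of bits for each arc. For each node $a$, convert the circuits into a formula $F_a$ of size $O(B)$, with clauses of at most three bits. Its bits describe a label $s$, the values of the gates, and the blocks of the arcs at $a$. It states that $s\in\Sigma_a$ and that the block of each such arc $e$ equals $s|_e$.

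Make $k$ disjoint copies of all bits. For a site $\mathbf a$, let $F_{\mathbf a}$ be the conjunction over $l$ of $F_{a_l}$ in the $l$-th copy. Take the systems $V(F_{\mathbf a})$, with separate unknowns for each site. For adjacent sites, and each set $T$ of at most $2k+2$ bits common to their formulas, add the equations

$$\|y_{T,l}(\mathbf a)-y_{T,l}(\mathbf a')\|=0,\qquad 1\le l\le d. \tag{6.6}$$

Locate each equation at $\psi(\mathbf a)\in\mathbb Z^{k+1}\subset\mathbb Z^d$, where $\mathbf a$ is one of its sites. The load is $K=B^{O(1)}$. Apply Lemma 6.1, and let $\varepsilon$ be a small multiple of $K^{-8}$.

A solution of the labeling problem gives one assignment that satisfies all $F_{\mathbf a}$, and hence an exact solution of the vector system in $\mathbb R^d$. This proves the first property.

An $\varepsilon$-optimal solution in $\mathbb R^D$ gives an $\eta$-solution for a small constant $\eta$. Lemma 6.2(b) provides a satisfying assignment at each site, and thus a $k$-fold labeling. Suppose that some cube has $k+1$ distinct views. These views are assignments to the blocks of its $k$ arcs, and those bits are common to all its corners.

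Any $k+1$ distinct strings can be distinguished by at most $k$ positions, since each position added can be chosen to split a class. We therefore obtain $k+1$ distinct patterns on a set of at most $k$ bits, each with weight at least $2^{-k}$ at some corner. By (6.6), all of them have weight at least $2^{-k}-O(\eta)\ge\theta$ at a single corner. This contradicts Lemma 6.2(a), so the labeling is thin. ∎

**Proof of Theorem 1.2.** Take $\kappa$ from Lemma 6.1. In each part we construct, from a formula, an instance that is a $\kappa$-molecule with a known model if the formula is satisfiable, and that has no $\varepsilon$-optimal solution in $\mathbb R^D$ otherwise. Running the algorithm for its allotted time and checking its output then decides satisfiability.

(a) Convert a 3SAT instance of length $n$ into a gap formula with $N=n^{O(1)}$ clauses. Fix $r$, and apply Theorem 4.1, Lemma 5.2, and Theorem 6.3 with $k=d-1$, so that $d(k+1)=d^2$. The instance has $m=N^{O(r)}$ atoms, and $1/\varepsilon\le N^{c'/r}$ for large $N$, where $c'$ depends only on $d$.

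An $\varepsilon$-optimal solution in $\mathbb R^D$ gives a thin labeling. By Theorem 5.1 there is then an $N^{O(r)}$-sparse signed solution. Since $N^{O(r)}\le L$ for large $N$, Theorem 4.1 shows that the formula is satisfiable.

The assumed algorithm therefore decides 3SAT in time $\exp(O(n^{c''/r}))$, where $c''$ does not depend on $r$. It remains to choose $r>c''/\gamma$.

(b) Use the labeling problem that has a node for each clause, labeled by its satisfying assignments, a node for each variable, and the restriction maps as arcs. Its width is constant. Lemma 5.2 and Theorem 6.3 with $k=1$ give a constant $\varepsilon$, and a thin 1-fold labeling is a solution.

(c) Choose $k$ with $D<d(k+1)$. Given a 3CNF formula $F$, place all equations of $V(F)$ at the origin, so that the load $K$ is polynomial. Apply Lemma 6.1 with $\varepsilon$ a small multiple of $K^{-8}$. By Lemma 6.2(b), an $\varepsilon$-optimal solution in $\mathbb R^D$ exists only if $F$ is satisfiable. ∎

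## References

[1] R. Alexander, *Lipschitzian mappings and total mean curvature of polyhedral surfaces I*, Trans. Amer. Math. Soc., 288 (1985), pp. 661–678.

[2] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, *The hardness of approximate optima in lattices, codes, and systems of linear equations*, J. Comput. System Sci., 54 (1997), pp. 317–331.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM, 45 (1998), pp. 501–555.

[4] Y. Bartal, *Probabilistic approximation of metric spaces and its algorithmic applications*, in Proc. 37th IEEE Symposium on Foundations of Computer Science, 1996, pp. 184–193.

[5] Y. Bartal, B. Recht, and L. J. Schulman, *Dimensionality reduction: Beyond the Johnson–Lindenstrauss bound*, in Proc. 22nd ACM-SIAM Symposium on Discrete Algorithms, 2011.

[6] D. Chawin and I. Haviv, *New hardness results for low-rank matrix completion*, arXiv:2506.18440, 2025.

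[7] G. M. Crippen, *Conformational analysis by energy embedding*, J. Comput. Chem., 3 (1982), pp. 471–476.

[8] G. M. Crippen and T. F. Havel, *Distance Geometry and Molecular Conformation*, John Wiley & Sons, 1988.

[9] R. E. Curto and L. A. Fialkow, *Solution of the truncated complex moment problem for flat data*, Mem. Amer. Math. Soc., 119 (1996).

[10] U. Feige, *Approximating the bandwidth via volume respecting embeddings*, J. Comput. System Sci., 60 (2000), pp. 510–539.

[11] L.-A. Gottlieb and R. Krauthgamer, *A nonlinear approach to dimension reduction*, in Proc. 22nd ACM-SIAM Symposium on Discrete Algorithms, 2011; arXiv:0907.5477.

[12] D. S. Hochbaum and W. Maass, *Approximation schemes for covering and packing problems in image processing and VLSI*, J. ACM, 32 (1985), pp. 130–136.

[13] I. Kalev and A. Ta-Shma, *Unbalanced expanders from multiplicity codes*, in Proc. APPROX/RANDOM, 2022.

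[14] H. Kaplan, M. Sharir, and E. Shustin, *On lines and joints*, Discrete Comput. Geom., 44 (2010), pp. 838–843.

[15] N. H. Kuiper, *On $C^1$-isometric imbeddings I*, Indag. Math., 17 (1955), pp. 545–556.

[16] M. Kupperschmitt and L. Liberti, *On Saxe's theorems about the complexity of the distance geometry problem*, arXiv:2602.00001, 2026.

[17] N. Linial, E. London, and Y. Rabinovich, *The geometry of graphs and some of its algorithmic applications*, Combinatorica, 15 (1995), pp. 215–245.

[18] J. J. Moré and Z. Wu, *ε-optimal solutions to distance geometry problems via global continuation*, Preprint MCS-P520-0595, Argonne National Laboratory, 1995.

[19] J. Nash, *$C^1$ isometric imbeddings*, Ann. of Math., 60 (1954), pp. 383–396.

[20] P. Papasoglu, *Polynomial growth and asymptotic dimension*, Israel J. Math., 255 (2023), pp. 985–1000.

[21] S. Rao, *Small distortion and volume preserving embeddings for planar and Euclidean metrics*, in Proc. 15th Symposium on Computational Geometry, 1999, pp. 300–306.

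[22] J. B. Saxe, *Embeddability of weighted graphs in k-space is strongly NP-hard*, in Proc. 17th Allerton Conference on Communication, Control, and Computing, 1979, pp. 480–489.

[23] A. S. Schwarz, *The genus of a fiber space*, Amer. Math. Soc. Transl. Ser. 2, 55 (1966), pp. 49–140.

[24] R. C. van Schaik, H. J. C. Berendsen, A. E. Torda, and W. F. van Gunsteren, *A structure refinement method based on molecular dynamics in four spatial dimensions*, J. Mol. Biol., 234 (1993), pp. 751–762.

[25] S. Vempala, *Random projection: A new approach to VLSI layout*, in Proc. 39th IEEE Symposium on Foundations of Computer Science, 1998, pp. 389–395.

[26] L. Yan and H. Zhao, *One extra dimension suffices for the complete-graph squared-stress*, arXiv:2610.06531, 2026.
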